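\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\avg}{avg}
\title{Order parameter and interface free energy of the hierarchical Edwards-Anderson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica-symmetry-breaking (RSB) bound for the hierarchical Edwards-Anderson model discards the fluctuations of the overlap from block to block. We ask what these fluctuations cost, for Gaussian couplings with any exponent $1/2<\sigma<1$, at any positive temperature, in zero or centered Gaussian field. First, we keep the lowest $n$ levels exact, apply the RSB bound to the others, and prove that the optimal RSB parameters converge as $n\to\infty$ to a probability measure $\mu$. We then require the block overlaps of two replicas to follow a dyadic step profile, with values in the convex hull of the support of $\mu$ (symmetrized in zero field). In a typical sample of $N$ spins, the logarithm of the Gibbs probability of the profile is $-N^{2-2\sigma}I$ to leading order, where $I$ is explicit in terms of $\mu$. Here $N\to\infty$ first, and the profile is then imposed with increasing resolution. In zero field, a wall between the extreme overlaps $\pm q_*$ has $I=\beta^2(q_*^2-\lim\E\langle R^2\rangle)/4$. Using a recent theorem of Franz, Parisi and Ricci-Tersenghi, we show that this is positive at low temperature.
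\end{abstract}

\section{Introduction}

For the mean-field (MF) Sherrington-Kirkpatrick (SK) model, Guerra's replica-symmetry-breaking (RSB) bound \cite{Gue} is exact \cite{Tal}, and its unique minimizer \cite{AC} is the order parameter. Castellana, Barra and Guerra \cite{CBG} extended the bound to the hierarchical Edwards-Anderson model (HEA) \cite{FJP}. There it leaves a remainder, made of the order-parameter fluctuations (OPF) of the blocks of every size. This suggests a question: If the small blocks are treated exactly, do the minimizers of the bound settle on an order parameter, and does this order parameter determine the cost of the OPF of the large blocks?

The HEA is now known to order at low temperature when its decay exponent satisfies $1/2<\sigma<1$. Franz \cite{Fra} proved this in zero field, together with the existence of the limiting mean squared overlap and a mean-square bound on the OPF; he also reports independent work of Okuyama and Ohzeki on long-range models. Franz, Parisi and Ricci-Tersenghi \cite{FPR} proved that the overlap fluctuates at low temperature. These results give neither a functional order parameter nor large deviations. The cost of an interface between two overlaps was introduced in \cite{FPV}. For the HEA, replica computations \cite{FJP,FPR0} predict that it grows as $N^{2-2\sigma}$ with the number $N$ of spins, and as the cube of a small overlap difference. To our knowledge, no such formula has been proved.

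In this paper we answer both parts of the question, at every positive temperature and in zero or centered Gaussian field. The exponent $\sigma\in(1/2,1)$ is fixed, and no MF or Kac limit is needed. We first construct the order parameter, and show that a large block responds linearly to weak RSB fields. We then obtain the exact quenched cost of any dyadic step profile of overlaps in the range set by the order parameter, when the profile is imposed on fine blocks. One inequality comes from absorbing the OPF of the top levels into a lower level, in the spirit of \cite{CBG}. The other comes from building the two replicas block by block.

\section{Hierarchical Order Parameter}

\begin{defn}
The HEA on $N=2^k$ spins $S_i=\pm1$ has Hamiltonian
\[
H_k[S]=H^1_{k-1}[S_{\rm left}]+H^2_{k-1}[S_{\rm right}]-2^{-k\sigma}\sum_{1\le i<j\le N}J_{ij}S_iS_j,\qquad H_0=0,
\]
where all couplings are independent standard Gaussians. We set $Z=\sum_S e^{-\beta H_k[S]+h\cdot S}$, and write $\langle\cdot\rangle$ for the Gibbs average over independent replicas.
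\end{defn}

Throughout, $1/2<\sigma<1$, $0<\beta<\infty$, and the $h_i$ are independent copies of a centered Gaussian variable, possibly zero. The blocks of level $l$ are the intervals of $2^l$ sites in the recursion. The overlap on a set $B$ is $R_B=|B|^{-1}\sum_{i\in B}S_iS'_i$, and $R$ is the overlap on the whole system. An \emph{SK term of strength $t$ on $B$} is a centered Gaussian process with covariance $t|B|R_B^2/2$. Up to immaterial Gaussian constants, $-\beta H_k$ is a sum of independent SK terms, of strength $t_l$ on each block of level $l\ge1$. We write
\[
t_l=\beta^22^{l(1-2\sigma)},\qquad T_n=\sum_{l>n}t_l,\qquad \eta_n=(2^nT_n)^{-1/6}=T_0^{-1/6}2^{-n(1-\sigma)/3}.
\]

A \emph{path} is a bounded, non-decreasing, right-continuous function $\Gamma:[0,1)\to[0,\infty)$. It is the quantile function of the distribution function $m(s)={\rm Leb}\{\Gamma\le s\}$. A \emph{unit path} has values in $[0,1]$. The $L^2$ product and norm of paths are $(\cdot,\cdot)$ and $|\cdot|$.

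\begin{defn}
Take a block of level $n$, with $L=2^n$ spins, and raise the strength of its top SK term by $t$. Here $t\ge0$, or $t\ge-t_n$ if $n\ge1$. Let $Z(y)$ be its partition function in an additional field $y\in\mathbb{R}^L$. For a step path $\Gamma$ and $\bar s\ge\sup\Gamma$, let $\Phi$ solve
\[
\partial_s\Phi+\tfrac12\big(\Delta\Phi+m(s)|\nabla\Phi|^2\big)=0,\qquad \Phi(\bar s,y)=\log Z(y),
\]
and set
\[
G_n(t,\Gamma)=\bar s+\tfrac12(t+T_0-T_n)-\tfrac2L\,\E\,\Phi(0,0).
\]
\end{defn}

The function $G_n$ does not depend on $\bar s$. It is $1/2$-Lipschitz in $t$ and $1$-Lipschitz in $\Gamma\in L^1$ \cite{Gue,Pan}, and so extends to all paths. Stopping the interpolation of \cite{CBG} at level $n$ gives, for every unit path $p$,
\begin{equation}\label{bound}
\lim_{k\to\infty}\frac1N\E\log Z\le\mathcal{P}_n(p)\equiv\frac{T_0}4-\frac12\Big[G_n(0,T_np)-\frac{T_n}2|p|^2\Big].
\end{equation}
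The MF bound of \cite{CBG} is $\mathcal P_0$, the Parisi functional of the SK model at inverse temperature $\sqrt{T_0}$. Unit paths form a compact subset of $L^1$, so $\mathcal P_n$ has a minimizer $p_n$.

Let us recall the standard differentiation rules \cite{Gue,Pan}. A \emph{$K$-step path} equals $\Gamma_i$ on $[i/K,(i+1)/K)$, for $0\le i<K$. Put $\Gamma_{-1}=0$, $\bar s=\Gamma_{K-1}$, $a_i^2=\Gamma_i-\Gamma_{i-1}$ and $y_i=\sum_{j\le i}a_jz_j$, with independent standard Gaussian vectors $z_j$. The variables $\Phi_i=\Phi(\Gamma_i,y_i)$ obey $\Phi_{i-1}=\frac Ki\log\E_{z_i}e^{i\Phi_i/K}$, and are convex in all the Gaussian variables. We sample these variables and $S$ with density
\begin{equation}\label{tilt}
\exp\Big(\mathcal H(S)+y_{K-1}\cdot S-\frac1K\sum_i\Phi_i\Big)
\end{equation}
with respect to Gaussian times counting measure, where $\mathcal H$ is the exponent in $Z(0)$. Let $\mathcal F_i$ be generated by the disorder and $z_0,\dots,z_i$. Let $R_i$ be the overlap of two copies of $S$ that are conditionally independent given $\mathcal F_i$. Then $r_i=\E R_i\in[0,1]$ is non-decreasing in $i$, and
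\begin{equation}\label{der}
\partial_tG_n=\frac1{2K}\sum_i\E R_i^2,\qquad \partial_{\Gamma_i}G_n=\frac{r_i}K.
\end{equation}
For a Gaussian term of covariance $tL\xi(S,S')$, the first formula holds with $\xi$ in place of $R^2/2$.

Our first estimate uses the fact that the disorder is log-concave given the sampled configuration. This device appears in recent work on MF models, see \cite{BM} and the references there, and in \cite{Fra}.

\begin{thm}[Overlap concentration]\label{conc}
Let $\mathcal H$ be any linear combination of spin products with independent centered Gaussian coefficients. If $K\ge2$ and $|B|a_i^2\ge2K^4$ for all $i$, then the overlaps $R_{B,i}$ on $B$ satisfy $\sum_i\Var R_{B,i}\le7$.
\end{thm}

\begin{proof}
Let $S_B$ be $S$ restricted to $B$, and put $\hat S=S_B/\sqrt{|B|}$, $X_i=\hat S\cdot\E[\hat S|\mathcal F_i]$ and $C_i=\Cov(\hat S|\mathcal F_i)$. Then
\[
\Var R_{B,i}=\Var X_i+\E[\hat S\cdot C_i\hat S].
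\]
Differentiating the recursion gives $\nabla\Phi_i=\E[S|\mathcal F_i]$ and
\[
\nabla^2\Phi_i=\E[\nabla^2\Phi_{i+1}|\mathcal F_i]+\tfrac{i+1}K\Cov(\nabla\Phi_{i+1}|\mathcal F_i).
\]
By backward induction, $\nabla^2\Phi_i\ge\frac{i+1}K\Cov(S|\mathcal F_i)$.

Condition on $S$. By gauge symmetry, this does not change the joint law of the $X_i$ and the $\hat S\cdot C_i\hat S$. Let $\partial_i$ differentiate in $y_i$ along $S_B/|B|$, with the other $y_j$ fixed. Then $\partial_iX_j=0$ for $j\ne i$, and $\partial_iX_i\ge\frac{i+1}K\hat S\cdot C_i\hat S$. The derivative $\partial_i$ of the logarithm of the conditional Lebesgue density is $-g_i-X_i/K$, where $g_i$ is affine in the $z_j$, with squared gradient at most $K^{-4}$. Since (\ref{tilt}) is log-concave, the Brascamp-Lieb inequality \cite{BL} gives $\Var g_i\le K^{-4}$. Integration by parts then yields
\[
\big|K\,\E\,\partial_iX_j-\Cov(X_i,X_j)\big|=K|\Cov(g_i,X_j)|\le1/K.
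\]
Taking $j=i+1$ gives $\Var X_i+\Var X_{i+1}\le\E(X_{i+1}-X_i)^2+2/K$. As $\E[\hat S|\mathcal F_i]$ is a martingale in the unit ball, $\sum_i\E(X_{i+1}-X_i)^2\le1$. Hence $\sum_i\Var X_i\le3$. Taking $j=i$ gives $\E[\hat S\cdot C_i\hat S]\le\Var X_i+1/K$, which completes the proof.
\end{proof}

We can now trade couplings for fields, and absorb a level into the one below it. A sharper estimate of the second kind, without the path $\Gamma$, is \cite[Lemma 4]{Fra}.

\begin{thm}[Comparison of levels]\label{comp}
For $t\ge0$, $s>0$ and all paths $\Gamma,\Gamma'$,
\begin{equation}\label{ca}
G_n(t+s,\Gamma)\ge G_n(t,\Gamma')-\frac{|\Gamma'-\Gamma|^2}{2s}.
\end{equation}
Suppose that $|t|$ and $\sup\Gamma$ are at most $AT_n$. If $t\ge0$, there is a unit path $p$ with
\begin{equation}\label{cb}
G_n(t,\Gamma)\le G_n(0,\Gamma+tp)-\tfrac t2|p|^2+C\eta_nT_n.
\end{equation}
If $t\ge-t_{n+1}$, then
\begin{equation}\label{cc}
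|G_{n+1}(t,\Gamma)-G_n(t+t_{n+1},\Gamma)|\le C\eta_nT_n.
\end{equation}
The constant $C$ depends only on $A$.
\end{thm}

\begin{proof}
For (\ref{ca}), approximate by $K$-step paths, interpolate linearly between the two arguments, and complete the square in (\ref{der}).

If $\eta_n>1/2$, the other two claims follow from the Lipschitz bounds. Otherwise, take $K=\lceil1/\eta_n\rceil$ and replace $\Gamma$ by the $K$-step path $\Gamma_i=\Gamma(i/K)+2(i+1)K^4/L$. This moves $\Gamma$ by at most $C\eta_nT_n$ in $L^1$, and makes Theorem \ref{conc} applicable.

For (\ref{cb}) we use an adaptive interpolation \cite{BaM}, along the characteristics of the Hamilton-Jacobi equation of \cite{Mou}. Solve $d\Gamma_i/ds=r_i(t-s,\Gamma(s))$ on $[0,t]$. The increments $a_i^2$ do not decrease, so
\[
\frac d{ds}G_n(t-s,\Gamma(s))=\frac1K\sum_i\Big(r_i^2-\frac12\E R_i^2\Big)\ge\frac12|r|^2-\frac7{2K}.
\]
Integrate, let $p$ be the time average of the path $r$, and use Jensen's inequality.

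For (\ref{cc}), move the strength $t+t_{n+1}$ linearly from the block of level $n+1$ to its two halves. At the end the recursion factorizes, and gives $G_n(t+t_{n+1},\Gamma)$. The derivative has modulus $\frac{t+t_{n+1}}{8K}\sum_i\E(R_{{\rm left},i}-R_{{\rm right},i})^2$. The two overlaps have equal means by symmetry, so Theorem \ref{conc} bounds this by $CT_n/K$.
\end{proof}

The convergence of the $p_n$ requires a version of the uniqueness theorem of \cite{AC} that is uniform in the size of the block. Write $T=T_n$, and call a unit path $p$ \emph{$\eta$-optimal} if
\[
G_n(0,Tp)-\tfrac T2|p|^2\ge G_n(T,0)-\eta T.
\]
By (\ref{cb}), $p_n$ is $C\eta_n$-optimal.

\begin{thm}[Stability]\label{stab}
Any two $\eta$-optimal paths satisfy $\|p-p'\|_1\le C\eta^{1/12}$, with a numerical constant $C$.
\end{thm}

\begin{proof}
We may assume that $0<\eta\le1/4$ and that $p,p'$ are step paths. Let $m,m'$ be their distribution functions, $d=m-m'$ and $\bar m=(m+m')/2$. Define
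\[
F(\Gamma)=\tfrac2T\big[G_n(T/2,T\Gamma/2)-G_n(T,0)\big].
\]
Two applications of (\ref{ca}) give
\begin{equation}\label{sand}
\tfrac12|\Gamma|^2-|\Gamma-p|^2-2\eta\le F(\Gamma)\le\tfrac12|\Gamma|^2,
\end{equation}
and the same holds for $p'$.

For a positive step function $a$ on $[0,1]$, consider the path $\int_0^{p}a^2$, with $\bar s=\int_0^1a^2$. After a change of time, the control representation \cite{AC} reads
\[
\Phi(0,0)=\sup_v\E_W\Big[\log Z\Big(\int_0^1a\,dW+\int_0^1bv\,ds\Big)-\frac12\int_0^1b|v|^2ds\Big],\qquad b=ma^2,
\]
where $v$ is adapted to a Brownian motion $W$ in $\mathbb R^L$. This is jointly convex in $(a,b)$.

Fix a continuity point $s_0$ of $m$ and $m'$, and put $\epsilon=-\sqrt\eta\,d(s_0)$. Use the amplitudes $a_\pm=\sqrt{T/2}\,(1\pm\epsilon\one_{[0,s_0)})$ with $m$ and $m'$ respectively. The midpoint of the two pairs $(a,b)$ has amplitude $\sqrt{T/2}$, and its ratio $b/a^2$ is
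\[
\tilde m=\bar m+(\epsilon d+\epsilon^2\bar m)\one_{[0,s_0)}.
\]
This is a distribution function. Indeed, it is a positive combination of $m$ and $m'$ on each side of $s_0$, and $\epsilon d+\epsilon^2\bar m\le0$ at $s_0$. If $\tilde p$ is its quantile function, convexity gives
\[
\tfrac12F\big(p+(2\epsilon+\epsilon^2)(p\wedge s_0)\big)+\tfrac12F\big(p'+(-2\epsilon+\epsilon^2)(p'\wedge s_0)\big)\le F(\tilde p)+\epsilon^2.
\]
Insert (\ref{sand}), and expand with the identity $\int g(p)=\int_0^1g'(1-m)$, valid when $g(0)=0$. We obtain
\[
-\epsilon\int_0^1(s\wedge s_0)\,d(s)\,ds\le C\epsilon^2+2\eta.
\]
Integration over $s_0$ gives $\int_0^1D^2\le C\sqrt\eta$, where $D(r)=\int_r^1d(s)\,ds$. Since $D$ is $1$-Lipschitz, $\sup|D|\le C\eta^{1/6}$. Since $d$ has variation at most $2$, integration by parts gives $\int d^2\le3\sup|D|$. Finally, $\|p-p'\|_1=\|d\|_1$.
\end{proof}

We are now ready to construct the order parameter.

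\begin{thm}[Order parameter]\label{op}
Every sequence of minimizers $p_n$ converges in $L^1$ to the same unit path $p$, the quantile function of a probability measure $\mu$ on $[0,1]$. Moreover:
\begin{enumerate}
\item[(i)] For each $A$, uniformly for $-t_n\le t\le AT_n$ and $\sup\Gamma\le AT_n$,
\begin{equation}\label{lr}
G_n(t,\Gamma)-G_n(0,0)=(p,\Gamma)+\tfrac t2|p|^2+o(T_n).
\end{equation}
\item[(ii)] As $N\to\infty$, $\lim\E\langle R^2\rangle=\int s^2d\mu$ and $\limsup\E\langle R^4\rangle\le\int s^4d\mu$.
\item[(iii)] If $\sigma\downarrow1/2$ with $T_0$ and the law of $h_i$ fixed, then $\mu$ converges weakly to the Parisi measure of the SK model at inverse temperature $\sqrt{T_0}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T=T_n$, $\theta\le1/2$, $|t-T|\le\theta T$ and $\sup\Gamma\le\theta T$. By (\ref{ca}) and (\ref{cb}), $G_n(t,\Gamma)$ is within $C\eta_nT$ of the maximum, over paths $P\le1+2\theta$, of
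\[
G_n(0,TP)-\frac{|TP-\Gamma|^2}{2t}=\Big[G_n(0,TP)-\frac T2|P|^2\Big]+(P,\Gamma)+\frac{t-T}2|P|^2+O(\theta^2T).
\]
The bracket is at most $G_n(T,0)$, and it is within $C\eta_nT$ of this value at $P=p_n$. For a maximizer $P$, the path $P\wedge1$ is therefore $C(\theta+\eta_n)$-optimal. Theorem \ref{stab} now gives
\begin{equation}\label{lrn}
\Big|G_n(t,\Gamma)-G_n(T,0)-(p_n,\Gamma)-\frac{t-T}2|p_n|^2\Big|\le CT(\theta^{13/12}+\eta_n).
\end{equation}
Apply this at level $n$ with $t=T_n$, and at level $n+1$ with $t=T_{n+1}$. Take $\theta=\sqrt{\eta_n}$ and $\Gamma=\theta T_{n+1}\one_{[\zeta,1)}$. Comparing the results through (\ref{cc}), we get
\begin{equation}\label{cauchy}
\sup_\zeta\Big|\int_\zeta^1(p_{n+1}-p_n)\Big|\le C\eta_n^{1/24},
\end{equation}
with a numerical constant; the bound is trivial if $\eta_n>1/4$. The right-hand side is summable and the $p_n$ are monotone, so they converge in $L^1$. The limit does not depend on the choice of minimizers, by Theorem \ref{stab}.

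(i) For fixed $j$, Eq. (\ref{cc}) gives $G_n(t,\Gamma)=G_{n-j}(t+T_{n-j}-T_n,\Gamma)+o(T_n)$. Apply (\ref{lrn}) at level $n-j$, with $\theta=CT_n/T_{n-j}$, and do the same for $G_n(0,0)$. The error in (\ref{lr}) is at most $C\theta^{1/12}T_n+o(T_n)$, and $\theta\to0$ as $j\to\infty$.

(ii) The function $t/2-G_n(t,0)$ is convex in $\sqrt{t_n+t}$. Hence the limit (\ref{lr}) can be differentiated at $t=0$, which gives the second moment.

For the fourth moment, add a Gaussian term of covariance $tLR^4/4$, and let $\tilde G(t,\Gamma)$ be the corresponding function, with $\partial_t\tilde G=\frac1{4K}\sum_i\E R_i^4$. By a theorem of Pei, stated and proved in \cite[Lemma 6]{Fra}, $\E\log Z$ is jointly concave in the variances of independent centered Gaussian coefficients of spin products. Thus
\[
\tfrac14T_n\,\E\langle R^4\rangle\le\tilde G(T_n,0)-\tilde G(0,0).
\]
Repeat the proof of (\ref{cb}) with $d\Gamma_i/ds=r_i^3$, and then use (\ref{lr}). The right-hand side is at most
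\[
\int_0^{T_n}\!ds\int_0^1\big(pr^3-\tfrac34r^4\big)+o(T_n)\le\tfrac14T_n\int_0^1p^4+o(T_n).
\]

(iii) For fixed $n$ we have $T_0-T_n\to0$, so $\mathcal P_n\to\mathcal P_0$ uniformly. As $\mathcal P_0$ has a unique minimizer \cite{AC}, $p_n\to p_0$. By (\ref{cauchy}), the convergence of $p_n$ to $p$ is uniform in $\sigma\le3/4$.
\end{proof}

Equation (\ref{lr}) is the property that we will use. The higher levels act on a block with a total variance $2^nT_n$ that diverges. Even so, the response of the block is linear, and it is determined by $\mu$.

\section{Overlap Interfaces}

Let $u(s)=\mu([0,s])$. Let $\Sigma$ be the support of $\mu$ if the field is non-zero, and the union of this support with its reflection about $0$ if $h=0$. We identify the $2^d$ blocks of level $k-d$ with the family $\mathcal D_d$ of dyadic intervals of length $2^{-d}$ in $[0,1)$, and put $V=N^{2-2\sigma}$.

\begin{defn}
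A profile is a function $q$ on $[0,1)$, with values in the convex hull of $\Sigma$, that is constant on the intervals of some $\mathcal D_{d_0}$. For $j\ge d_0$ and $\delta>0$, let
\[
A_{j,\delta}=\{(S,S'):\ |R_x-q_x|\le\delta\ \text{ for all }x\in\mathcal D_j\},
\]
where $q_x$ is the value of $q$ on $x$. The cost of the profile is
\begin{equation}\label{rate}
I(q)=\frac{\beta^2}2\sum_{d\ge0}2^{2\sigma d}\sum_{B\in\mathcal D_d}\iint_{B\times B}w(q(x),q(y))\,dx\,dy,
\end{equation}
where $w$ is symmetric and, for $|a|\le|b|$,
\begin{equation}\label{w}
w(a,b)=\iint_{|a|<r<s<|b|}\min\Big\{u(s)-u(r),\frac{u(s)}2\Big\}dr\,ds+\one_{\{ab<0\}}\int_0^{|a|}\!\!\int_0^{|b|}u(r\vee s)\,dr\,ds.
\end{equation}
\end{defn}

The sum (\ref{rate}) is finite, because $w(a,a)=0$. It is useful to express $w$ through the RSB parameters of two replicas with overlap $a$ \cite{FPV,Tal}. Let $\epsilon_a$ be the sign of $a$, with $\epsilon_0=1$, and set
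\[
\big(\zeta_a(s),D_a(s)\big)=\left(\frac{u(s)}2,\begin{pmatrix}1&\epsilon_a\\ \epsilon_a&1\end{pmatrix}\right)\ \text{ for }s<|a|,\qquad \big(u(s),{\rm Id}\big)\ \text{ for }|a|\le s\le1.
\]
For matrices, the dot and $|\cdot|$ denote the entrywise scalar product and its norm. Define
\begin{equation}\label{gamma}
\gamma(a,b)=\frac12\int_0^1\!\!\int_0^1\max\{\zeta_a(r),\zeta_b(s)\}\,D_a(r)\cdot D_b(s)\,dr\,ds,
\end{equation}
and $\gamma_0=\int_0^1\!\int_0^1u(r\vee s)\,dr\,ds=1-|p|^2$. Splitting (\ref{gamma}) at $r=|a|$ and $s=|b|$ shows that $w=\gamma_0-\gamma$.

We first show that a profile costs at least $I(q)$. Two different overlaps call for two different sets of RSB parameters, and this produces OPF terms of indefinite sign. We absorb them into the remainder of a lower, and much stronger, level.

\begin{thm}[Upper bound]\label{upper}
Let $q$ be a profile and $\varepsilon>0$. If $j$ is large enough, and then $\delta$ is small enough, the probability that $\log\langle\one_{A_{j,\delta}}\rangle\le-(I(q)-\varepsilon)V$ tends to one as $N\to\infty$.
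\end{thm}

\begin{proof}
Let $n=k-j-1$ and $T=T_n-T_k$, and let $\E'$ average over the couplings of the levels above $n$. Put $Z_A=Z^2\langle\one_{A_{j,\delta}}\rangle$ and
\[
U=\sum\Phi(0,0)-\tfrac14NT\gamma_0,
\]
where the sum is over the blocks of level $n$, with $t=0$, $\Gamma=Tp$ and $\bar s=T$. Guerra's interpolation gives $\E'\log Z\le U$ for every realization of the remaining disorder. By (\ref{cc}) and (\ref{lr}),
\begin{equation}\label{slack}
\E[U-\E'\log Z]=\tfrac N2\big[G_k(0,0)-G_n(0,Tp)+\tfrac T2|p|^2\big]=o(V).
\end{equation}
We claim that
\begin{equation}\label{pair}
\E'\log Z_A\le2U-VI(q)+V\big(C2^{-j(2\sigma-1)}+C_j\delta\big),
\end{equation}
with $C$ independent of $j$. We prove this for an arbitrary distribution function $u$, which by continuity may be taken to be a step function.

Attach to each pair $(S,S')$ a leaf of a Ruelle cascade whose parameters are the values of the functions $\zeta_{q_x}$. The branching level of two samples is then described by a uniform variable $\zeta\in[0,1]$, throughout the interpolation \cite{Pan}. For $x\in\mathcal D_j$, set
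\[
Q_x(\zeta)=\int_0^1\one_{\{\zeta_{q_x}(s)\le\zeta\}}D_{q_x}(s)\,ds.
\]
Then $Q_x(1)$ has diagonal entries $1$ and off-diagonal entries $q_x$, and
\begin{equation}\label{QQ}
Q_x(1)\cdot Q_y(1)-\int_0^1Q_x\cdot Q_y\,d\zeta=2\gamma(q_x,q_y).
\end{equation}
Interpolate linearly in the covariance, from the levels above $n$ to cascade fields with covariance $TQ_x(\zeta)$ on each site of $x$. At the end, drop the constraint. In each block the two replicas then feel independent fields with exponent $u(s)$ for $s\ge|q_x|$, and a common field with exponent $u(s)/2$ for $s<|q_x|$. (If $q_x<0$, first reverse $S'$ in the block.) The recursion therefore gives exactly $2\sum\Phi(0,0)$.

Let $\mathbf R_x$ be the $2\times2$ overlap matrix of two sampled pairs on $x$, and let $e_x=\mathbf R_x-Q_x(\zeta)$. A subscript $B$ denotes the average over $x\subset B$. The derivative of the covariance is
\begin{align*}
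\Psi&=\sum_{l=n+1}^kt_l\sum_{B\text{ of level }l}|B|\Big[\avg_{x\subset B}\mathbf R_x\cdot Q_x-\tfrac12|\mathbf R_B|^2\Big]\\
&=\sum_{l,B}t_l|B|\Big[\avg_{x\subset B}|Q_x|^2-\tfrac12|Q_B|^2\Big]+\sum_{l,B}t_l|B|\Big[\avg_{x\subset B}e_x\cdot(Q_x-Q_B)-\tfrac12|e_B|^2\Big].
\end{align*}
The initial free energy exceeds the final one by the average of $(\Psi-\Psi_{\rm diag})/2$, where $\Psi_{\rm diag}$ refers to two identical samples and $\zeta=1$. By (\ref{QQ}), the first sum contributes
\[
\frac12\sum_{l,B}t_l|B|\Big[-2\gamma_0+\avg_{x,y\subset B}\gamma(q_x,q_y)\Big]=-\tfrac12NT\gamma_0-VI(q).
\]
On the diagonal $|e_x|\le2\delta$, so the second sum has modulus at most $C_j\delta V$. Off the diagonal, we use that $Q_x=Q_B$ for $l\le k-d_0$, and keep only the negative squares of level $k-j$. The second sum is then at most
\[
\sum_x|x|\big(CT_{k-d_0}|e_x|-\tfrac12t_{k-j}|e_x|^2\big)\le CN\,T_{k-d_0}^2/t_{k-j}\le CV2^{-j(2\sigma-1)}.
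\]
This proves (\ref{pair}).

Under $\E'$, both $\log Z$ and $\log Z_A$ have variance $O(V)$, by the Gaussian Poincar\'e inequality. The non-negative variable $U-\E'\log Z$ is $o(V)$ in probability, by (\ref{slack}). Since $V\to\infty$, the theorem follows.
\end{proof}

For the converse, we need a way to choose the configuration of a block gradually, while it gains energy from Gaussian fields that arrive one after another. We use the optimal diffusion of the Parisi equation, as in incremental optimization algorithms \cite{Sub,Mon}, with a whole block in the role of a spin.

Fix continuity points $0<m_1<\dots<m_\ell<1$ of $p$, numbers $\lambda_i\ge0$, and $\eta>0$. Put $s_i=p(m_i)$ and $\kappa(s)=\int_s^1u$. Let $\nu$ be the Gibbs measure of a block of level $n$, with $t$ a fixed non-negative multiple of $T_n$. Take $K=\lfloor1/\eta_n\rfloor$ and the $K$-step path with
\[
a_j^2=T_n\Big(\frac\eta K+\sum_i\lambda_i\one_{\{j=\lfloor Km_i\rfloor\}}\Big).
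\]
Solve $dy=m(s)\nabla\Phi(s,y)\,ds+dW$ on $[0,\bar s]$, from $y=0$. At the final time, draw $S$ from $\rho\propto e^{y\cdot S}\nu$. At the times $\Gamma_j$, this process has the law (\ref{tilt}).

The $i$-th \emph{pause} is the initial part, of length $\lambda_iT_n$, of the interval $[\Gamma_{j-1},\Gamma_j]$ with $j=\lfloor Km_i\rfloor$. The $\ell+1$ remaining intervals are the \emph{moves}. Move $i$ precedes pause $i$, and the last move includes the draw of $S$.

\begin{thm}[Block process]\label{proc}
As $n\to\infty$, the following statements hold.
\begin{enumerate}
\item[(i)] Let $R_s$ be the overlap of two copies that share the disorder and the noise up to time $s$, and are independent afterwards. Then $R_s\to s_i$ in mean square, uniformly for $s$ in pause $i$.
\item[(ii)] The increment $\Delta W$ over an interval of length $\tau$ in pause $i$ satisfies $\E[S\cdot\Delta W]=L\tau(\kappa(s_i)+o(1))$.
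\item[(iii)] The relative entropy satisfies $\E\KL(\rho|\nu)\le\frac12LT_n\big(\sum_i\lambda_i\kappa(s_i)+\eta+o(1)\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
By (\ref{lr}),
\begin{equation}\label{gain}
\frac2L\E[\Phi(0,0)-\log Z(0)]=\sum_ja_j^2\Big(1-\int_{j/K}^1p\Big)+o(T_n).
\end{equation}
This remains true if we multiply by $1+\epsilon$ the $a_j$ for which $j/K$ lies in a closed interval $E$ avoiding the $m_i$. The left-hand side is convex in $\epsilon$, so we may differentiate the limit. By (\ref{der}), $\int_Ed\zeta\int_\zeta^1(r-p)\to0$. As $E$ is arbitrary and the path $r$ is monotone, $r\to p$ in $L^1$. Theorem \ref{conc} then gives $\int_0^1\E(R_{\lfloor K\zeta\rfloor}-p(\zeta))^2d\zeta\to0$.

Both $r(s)=\E R_s$ and $\E R_s^2$ are non-decreasing in $s$: Up to normalization, they are the mean squared norms of the martingales $M_s=\E[S|\mathcal F_s]$ and $\E[S\otimes S|\mathcal F_s]$. Since $p$ is continuous at $m_i$, this proves (i).

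By It\^o's formula, $M=\nabla\Phi$ obeys $dM=\nabla^2\Phi\,dW$, and $\nabla^2\Phi$ has drift $-m(\nabla^2\Phi)^2$. Hence, for $\Gamma_{j-1}<s<\Gamma_j$,
\begin{equation}\label{chi}
\chi(s)\equiv\frac1L\E\tr\nabla^2\Phi=1-r(\bar s)+\int_s^{\bar s}m\,dr=1-m(s)r(s)-\frac1K\sum_{j'\ge j}r_{j'}.
\end{equation}
In pause $i$, this tends to $1-m_is_i-\int_{m_i}^1p=\kappa(s_i)$. Since $\E[S\cdot\Delta W]$ is the integral of $L\chi$ over the interval, (ii) follows.

Finally, $\KL(\rho|\nu)=y\cdot M-\Phi(\bar s,y)+\log Z(0)$ at time $\bar s$. It\^o's formula gives $\E[y\cdot M]=L\int(mr+\chi)$ and $\E\Phi(\bar s,y)=\E\Phi(0,0)+\frac L2\int mr$. By (\ref{chi}), the right-hand side of (\ref{gain}) is $\int(mr+\chi)+o(T_n)$. Thus $\E\KL(\rho|\nu)=\frac L2\int\chi+o(LT_n)$. As $\chi\le1$ and the moves have total length $\eta T_n$, we obtain (iii).
\end{proof}

By letting the blocks supply these fields to one another, we obtain our main result.

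\begin{thm}[Interface free energy]\label{main}
Let $1/2<\sigma<1$ and $0<\beta<\infty$, in zero or centered Gaussian field. Let $q$ be a profile and $\varepsilon>0$. If $j$ is large enough, and then $\delta$ is small enough,
\[
\lim_{N\to\infty}\mathbb P\left(\left|\frac{\log\langle\one_{A_{j,\delta}}\rangle}{N^{2-2\sigma}}+I(q)\right|>\varepsilon\right)=0.
\]
\end{thm}

\begin{proof}
For any $A=A_{j,\delta}$ and $\varepsilon'>0$, we will construct random probability measures $\pi$ on pairs such that
\begin{equation}\label{claim}
\E\,\pi(A)\to1,\qquad \liminf_{N\to\infty}V^{-1}\E\big[\pi(A)\log\langle\one_A\rangle\big]\ge-I(q)-\varepsilon'.
\end{equation}

\emph{Step 1: Choice of the profile.} The function $u(|\cdot|)$ is constant on each gap of $\Sigma$. By (\ref{w}), $w$ is affine in each argument on the closure of a gap, and vanishes when both arguments lie in that closure. This includes a gap containing $0$, where $u=0$. We can therefore replace a value of $q$ inside a gap by a fine dyadic mixture of the two endpoints. This changes $I(q)$, and the averages over $\mathcal D_j$, by arbitrarily little.

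Next, $w$ is continuous, and the values of $p$ at its continuity points are dense in the support of $\mu$. After increasing $j$, it thus suffices to treat profiles with
\[
q_x=\epsilon_xs_{i_x},\qquad x\in\mathcal D_j,\quad \epsilon_x=\pm1,\quad 1\le i_x\le\ell,
\]
and to construct pairs with $R_x\to q_x$. Here $\epsilon_x=-1$ occurs only if $h=0$. By adding continuity points, we arrange that $m_i-m_{i-1}\le\eta$ for all $i$, where $m_0=s_0=0$ and $m_{\ell+1}=s_{\ell+1}=1$. Constants in $O(\cdot)$ terms of order $\eta$ may depend on $j$, but not on $\ell$.

Let $n=k-j$ and $L=2^n$. The couplings of the levels above $n$ that are internal to $x$ form an SK term of strength $t=\sum_{l=n+1}^kt_l2^{n-l}$. Let $\nu_x$ be the Gibbs measure of $x$ with this term, and let $\nu=\otimes_x\nu_x$. The rest of the exponent is
\[
\mathcal X(S)=\sum_{x<y}\sqrt{v_{xy}}\;S_x\cdot J^{xy}S_y,
\]
where the $J^{xy}$ are independent standard Gaussian matrices, and $J^{yx}$ denotes the transpose of $J^{xy}$. The variance $v_{xy}$ is the sum of $t_l2^{-l}$ over the levels $l\le k$ at which $x$ and $y$ share a block. Let $Y=\nu(e^{\mathcal X})$. By (\ref{cc}), (\ref{lr}) and (\ref{rate}),
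\begin{equation}\label{Y}
2\,\E\log Y=L^2\sum_{x<y}v_{xy}\gamma_0+o(V),\qquad VI(q)=L^2\sum_{x<y}v_{xy}w(q_x,q_y).
\end{equation}

\emph{Step 2: Two replicas in one block.} In block $x$, run two copies of the block process, with outputs $S_x$ and $\tilde S_x$, and set $S'_x=\epsilon_x\tilde S_x$. The copies use the same noise until the end of move $i_x$. We call the moves $i\le i_x$ \emph{shared}. In later moves the copies use independent noises. In the pauses $i\ge i_x$, their noises will be equal or opposite on deterministic subintervals.

Let $M_{(i)}$ and $\tilde M_{(i)}$ be the two conditional means at the end of move $i$, with $M_{(0)}=\tilde M_{(0)}=0$. We claim that, in probability,
\begin{equation}\label{gram}
L^{-1}M_{(i)}\cdot M_{(i')}\to s_{i\wedge i'},\qquad L^{-1}M_{(i)}\cdot\tilde M_{(i')}\to s_{i\wedge i'\wedge i_x}.
\end{equation}
Indeed, let $C_s=\Cov(S_x|\mathcal F_s)$. Then $L^2\E R_s^2\ge\E|M_s|^4+\E|C_s|^2$. In pause $i$, Theorem \ref{proc}(i) therefore gives $|M_s|^2/L\to s_i$ and $\E|C_s|^2=o(L^2)$. It also shows that $M$ changes by $o(\sqrt L)$ during the pause. The bound on $C_s$ implies that later increments of $M$ have scalar product $o(L)$ with any $\mathcal F_s$-measurable vector of norm at most $\sqrt L$. Finally, in a move that is not shared, the increments of the two copies are conditionally independent and centered. Their scalar product has second moment at most $\E\tr(C_s\tilde C_s)=o(L^2)$, where $s$ is the start of the move. These facts give (\ref{gram}) by induction. In particular, $R_x\to q_x$.

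Put $S^\pm_x=(S_x\pm S'_x)/\sqrt2$, and consider the increments in $i$ of $(M_{(i)}\pm\epsilon_x\tilde M_{(i)})/\sqrt{2L}$, labeled by $\alpha=(x,i,\pm)$. By (\ref{gram}), they are asymptotically orthogonal, with squared norms
\[
\omega_\alpha=(1\pm\epsilon_x)(s_i-s_{i-1})\ \text{ if }i\le i_x,\qquad \omega_\alpha=s_i-s_{i-1}\ \text{ if }i>i_x.
\]
Discard the labels with $\omega_\alpha=0$. Apply the Gram-Schmidt procedure to the other increments, in order of $i$, completing it by a fixed rule in degenerate cases. The resulting orthonormal vectors $e_\alpha$ satisfy
\begin{equation}\label{proj}
L^{-1/2}\,\E[e_\alpha\cdot S_x^\pm]\to\sqrt{\omega_\alpha}\;\one_{\{{\rm sign}\,\alpha=\pm\}}.
\end{equation}

\emph{Step 3: Coupling the blocks.} Give move $i$ of block $x$, and its labels $\alpha$, the priority $\zeta_\alpha=m_i/2$ if it is shared, and $\zeta_\alpha=m_i$ otherwise. Perform the moves of all blocks in order of increasing $\zeta_\alpha$, breaking ties by a fixed rule. The moves use auxiliary noise, independent of the disorder.

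Whenever a block $y$ produces a vector $e_\alpha$, it sends to each $x\ne y$ the vector
\[
z_{\alpha x}=(1-\Pi_{\alpha x})J^{xy}e_\alpha+\Pi_{\alpha x}\tilde z.
\]
Here $\Pi_{\alpha x}$ projects onto the span of the vectors already produced by $x$, and $\tilde z$ is a fresh standard Gaussian vector. Block $x$ uses $\sqrt\tau\,z_{\alpha x}$ as an increment of the noise of its first copy, over an interval of length
\[
\tau=\tau_{\alpha x}=\tfrac12Lv_{xy}\omega_\alpha,
\]
filled in by an independent Brownian bridge. The second copy uses the same noise, multiplied by $\epsilon_x\,{\rm sign}\,\alpha$.

The interval is placed in pause $i(\alpha,x)$, defined as follows. Start from the index of the last move that $x$ has performed, or from $1$ if there is none. If ${\rm sign}\,\alpha=-\epsilon_x$ and this index is smaller than $i_x$, raise it to $i_x$. If the index is $\ell+1$, the vector is not used. The numbers $\lambda_i$ of block $x$ are set so that these intervals fill its pauses. They do not depend on $k$.

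Each $z_{\alpha x}$ reveals the component of $J^{xy}$ in the subspace $(1-\Pi_{\alpha x})\mathbb R^L\otimes e_\alpha$. This subspace is determined by the past, and is orthogonal to all those revealed before, by either $x$ or $y$. By Gaussian conditioning, as in \cite{Bol}, $z_{\alpha x}$ is standard Gaussian and independent of the past. Hence the blocks are independent of one another, and each has the law described in Step 2. The part of $J^{xy}$ that is never revealed has conditional mean zero.

\emph{Step 4: Energy and entropy.} Write $\kappa_{\alpha x}=\kappa(s_{i(\alpha,x)})$. By the last observation and independence,
\[
\E[\mathcal X(S)+\mathcal X(S')]=\sum_{x\ne y}\sqrt{v_{xy}}\sum_{\alpha\text{ of }y}\ \sum_\pm\E\big[S_x^\pm\cdot(1-\Pi_{\alpha x})z_{\alpha x}\big]\,\E[e_\alpha\cdot S_y^\pm].
\]
The projection has bounded rank and is independent of $z_{\alpha x}$. It changes the first expectation by $O(\sqrt L)=o(L\sqrt{T_n})$. By Theorem \ref{proc}(ii), this expectation is $L\sqrt{2\tau_{\alpha x}}\,(\kappa_{\alpha x}+o(1))$ for the sign of $\alpha$, and $o(L\sqrt{T_n})$ for the other sign. Together with (\ref{proj}), this gives
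\[
\E[\mathcal X(S)+\mathcal X(S')]=2L\sum_{\alpha,x}\tau_{\alpha x}\kappa_{\alpha x}+o(V).
\]

Let $\pi$ be the law of $(S,S')$ given all the Gaussian variables, auxiliary ones included. The final draws are made one block after another, so the relative entropy splits by the chain rule. Also, $\nu_x$ is even when $\epsilon_x=-1$. Theorem \ref{proc}(iii) therefore yields
\[
\E\KL(\pi|\nu\otimes\nu)\le L\sum_{\alpha,x}\tau_{\alpha x}\kappa_{\alpha x}+O(\eta V)+o(V).
\]

Since $m_{i-1}\le u\le m_i$ on $(s_{i-1},s_i)$, the definition of $i(\alpha,x)$ gives
\[
\kappa_{\alpha x}=\sum_{\alpha'}\omega_{\alpha'}\zeta_{\alpha'}+O(\eta),
\]
where $\alpha'$ runs over the labels of $x$ that come after $\alpha$ and have the same sign. The matrices $D_{q_x}(s)$ are diagonal in the basis $(1,\pm1)$, and the integrals of their eigenvalues over $(s_{i-1},s_i)$ are the $\omega_\alpha$. Comparing with (\ref{gamma}), we find
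\begin{align*}
\sum_{\alpha\text{ of }y}\omega_\alpha\kappa_{\alpha x}+\sum_{\alpha'\text{ of }x}\omega_{\alpha'}\kappa_{\alpha'y}&=\sum_{{\rm sign}\,\alpha={\rm sign}\,\alpha'}\omega_\alpha\omega_{\alpha'}\max\{\zeta_\alpha,\zeta_{\alpha'}\}+O(\eta)\\
&=2\gamma(q_x,q_y)+O(\eta).
\end{align*}
Hence $\mathcal W=\pi(\mathcal X(S)+\mathcal X(S'))-\KL(\pi|\nu\otimes\nu)$ satisfies
\[
\E\,\mathcal W\ge L^2\sum_{x<y}v_{xy}\gamma(q_x,q_y)-O(\eta V)-o(V).
\]
On the other hand, the Gibbs variational principle, applied on $A$ and on its complement, gives
\[
\mathcal W\le2\log Y+\pi(A)\log\langle\one_A\rangle+\log2.
\]
With (\ref{Y}) and $\eta$ small, this proves (\ref{claim}).

\emph{Step 5: Conclusion.} Put $X_{j,\delta}=V^{-1}\log\langle\one_{A_{j,\delta}}\rangle+I(q)$, so that $X_{j,\delta}\le I(q)$. Theorem \ref{upper} controls its upper tail. For the lower tail, fix $\varepsilon'>0$. Choose $j'\ge j$ and $\delta'\le\delta$ such that $X'=X_{j',\delta'}$ is at most $\varepsilon'$ with probability tending to one. Then $\E(X'-\varepsilon')_+\to0$, and (\ref{claim}) gives
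\[
\E\big[\pi(A_{j',\delta'})(\varepsilon'-X')_+\big]\le2\varepsilon'+o(1).
\]
Since $\pi(A_{j',\delta'})\to1$ in probability and $X_{j,\delta}\ge X'$, we get $\limsup\mathbb P(X_{j,\delta}<-\varepsilon)\le2\varepsilon'/\varepsilon$. Let $\varepsilon'\to0$.
\end{proof}

Let us now look at a single interface, with overlap $a$ throughout the left half and $b$ throughout the right half. Its cost is $I=\beta^2w(a,b)/4$. If $0\le a<b$, this is positive exactly when $\mu$ charges the open interval $(a,b)$. If $\mu$ has a density $P$ that is continuous and positive near a point $c>0$, then
\[
I\sim\frac{\beta^2}{24}P(c)\,|a-b|^3\qquad\text{as }a,b\to c,
\]
which is the cubic law of replica theory. In zero field we can also take opposite overlaps $\pm a$. The cost is then $\frac{\beta^2}4\int(a^2-s^2)_+d\mu(s)$. For the largest point $q_*$ of the support of $\mu$, Theorem \ref{op}(ii) turns this into
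\begin{equation}\label{wall}
I_*=\frac{\beta^2}4\Big(q_*^2-\lim_{N\to\infty}\E\langle R^2\rangle\Big).
\end{equation}
This wall has a cost of order $N^{2-2\sigma}$ if and only if $\mu$ is not a point mass. We close with two regimes in which this happens.

\begin{thm}[Positive cost]
Let $h=0$.
\begin{enumerate}
\item[(i)] For each $1/2<\sigma<1$ there are $c,C>0$ such that $c\beta\le I_*\le C\beta$ for all large $\beta$.
\item[(ii)] For each fixed $T_0>1$, one has $I_*>0$ if $\sigma$ is close enough to $1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
The hierarchical model of \cite{FPR} is the HEA, up to a constant factor in $\beta$. Theorem 1 there states that, for all large $\beta$ and $N$,
\[
c/\beta\le\E\langle R^4\rangle-(\E\langle R^2\rangle)^2\le1-\E\langle R^2\rangle\le C/\beta.
\]
By Theorem \ref{op}(ii), the variance of $s^2$ under $\mu$ is at least $c/\beta$. Hence
\[
c/\beta\le\int(q_*^2-s^2)^2d\mu\le\int(q_*^2-s^2)\,d\mu\le C/\beta,
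\]
which proves (i). For $T_0>1$, the zero-field SK Parisi measure is not $\delta_0$ \cite{Ton}, and has $0$ in its support \cite{AC2}. It is thus not a point mass, and (ii) follows from Theorem \ref{op}(iii).
\end{proof}

\section{Conclusions and Outlook}

For the HEA with $1/2<\sigma<1$, in zero or centered Gaussian field, the minimizers of the RSB bounds (\ref{bound}) converge to an order parameter $\mu$. This measure fixes the leading-order cost of every dyadic step profile of overlaps in its range, through Eqs. (\ref{rate}) and (\ref{w}). The cost is linear in the variances of the couplings across the interfaces, although adjacent levels have comparable strengths. In zero field, it is positive for the wall (\ref{wall}) at low temperature.

Several questions remain open. We have identified the second moment of $\mu$ with that of the overlap, but we have not shown that $\mu$ is the limiting law of $|R|$; see \cite{AL} for the corresponding problem in the SK model. Theorem \ref{main} concerns typical samples, and profiles imposed on fine blocks. A full large-deviation principle would also give the cost of fixing only the mean overlap in each half, and would require extending Theorem \ref{upper} to rough profiles. Finally, Theorem \ref{conc} uses gauge symmetry, so a field with non-zero mean is not covered.

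\end{document}
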